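# A two-copy proof of the junta-approximation bound for quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum process with little influence outside a qubit subset is close to a process acting on that subset alone. Zhan et al. quantify this by showing that influence $\delta$ outside the subset gives a junta-approximation error of at most $\sqrt{\delta}+\delta/\sqrt2$. However, existing proofs split the error into pieces and estimate the norm of each. Here we give a proof without norm estimates. Twice the squared error is exactly the mean of an observable on two copies of the process matrix. This observable is a sum of $N$ swaps, where $N\in\{0,1,2\}$ has mean $2\delta$. Since a swap is at most the identity, the error is at most $\sqrt\delta$. This implies the theorem of Zhan et al. for the same approximating process, and it is optimal for every $\delta$.

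## 1 Introduction

The cost of quantum process tomography grows exponentially with the number of qubits [1]. Much of it can be avoided for a junta, a process that acts as the identity outside a small subset $T$. Algorithms for testing and learning quantum juntas [2–4] locate this subset through the *influence* [4, 5], the weight of the Pauli operators that act non-trivially on given qubits. Their guarantees rest on the fact that a small influence $\delta$ on the complement $T^c$ forces the process to be close to a $T$-junta.

For general processes, Z. Bao and Yao [4, Theorem 12] obtained a $T$-junta within distance $\sqrt\delta+\delta/\sqrt2$, by constructing a junta sub-channel and completing it to a channel. Zhan et al. [6, Theorem 1] proved the same bound for the reduced subprocess on $T$, which is the object that their experiment learns. More recently, J. Bao, Gao and Yao [7, proof of Lemma 2.27] combined the completion construction with Hilbert–Schmidt orthogonality to obtain a $T$-junta within distance $\sqrt\delta$. Theirs is the closest earlier work, and the improvement to $\sqrt\delta$ is due to them.

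Our contribution is a simpler proof, which gives the bound $\sqrt\delta$ directly for the reduced subprocess. It consists of one identity and one inequality between commuting observables. The tool is the standard swap trick [8, 9]. Swap expressions for the Hilbert–Schmidt distance are used in state certification [10, Section 5.3], and commuting partial swaps underlie the shadow inequalities of Rains [11]. The step that is new, to our knowledge, is to compare the swap expression for the error with the number of copies that act non-trivially outside $T$.

## 2 Two-copy method

### 2.1 Preliminary

An $n$-qubit process $\Phi$ is a completely positive, trace-preserving map. It has a unique expansion in Pauli operators,

$$
\Phi(\rho)=\sum_{\mathbf x,\mathbf y\in\mathbb Z_4^n}\chi^\Phi_{\mathbf{xy}}\,\sigma_{\mathbf x}\rho\,\sigma_{\mathbf y},
\tag{1}
$$

where $\sigma_{\mathbf 0}=I$ and $\chi^\Phi$ is called the process matrix. We use the influence, distance and reduced subprocess of [6]. For $T\subseteq[n]$, they are

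$$
\mathrm{Inf}_{T^c}[\Phi]=\sum_{\mathbf x:\ \mathbf x_{T^c}\ne\mathbf 0}\chi^\Phi_{\mathbf{xx}},
\qquad
D(\Phi,\Psi)=\frac{\|\chi^\Phi-\chi^\Psi\|_{\mathrm F}}{\sqrt2},
\tag{2}
$$

$$
\Phi_T(\rho)=\mathrm{Tr}_{T^c}\!\left[\Phi\!\left(\rho\otimes\frac{I_{T^c}}{2^{|T^c|}}\right)\right],
\tag{3}
$$

with $\|\cdot\|_{\mathrm F}$ the Frobenius norm. Throughout, we abbreviate $\delta=\mathrm{Inf}_{T^c}[\Phi]$ and $D=D(\Phi,\Phi_T\otimes\mathcal I_{T^c})$, where $\mathcal I$ is the identity process.

### 2.2 The error as an observable

The process matrix is a quantum state whose basis vectors are Pauli labels. Take two copies of it. Let $F$ swap the copies, and let $F_A$ swap only their registers $A$, which hold the labels on $T$. Let $N$ count the copies whose label on $T^c$ is nonzero. Then

$$
2D^2=\big\langle F+(N-1)F_A\big\rangle\le\langle N\rangle=2\delta .
\tag{4}
$$

The first equality is the swap trick. The inequality holds because, for $N=0,1,2$, the observable equals $0$, $F$ and $F+F_A$, respectively. In each case it is a sum of $N$ swaps. Appendix A derives the standard facts used here, and appendix B gives the theorem with its full proof.

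### 2.3 Comparison with earlier proofs

The proof in [6] separates the error into two sums by the triangle inequality. It controls the first with the estimate $|\chi_{\mathbf{xy}}|^2\le\chi_{\mathbf{xx}}\chi_{\mathbf{yy}}$ and a union bound, and the second with a Cauchy–Schwarz estimate.

Orthogonality, the idea used in [7], removes the triangle inequality but leaves the pieces to be estimated. In the shortest version of that approach we know, the error matrix has blocks

$$
\begin{pmatrix}-E&Y\\ Y^\dagger&Z\end{pmatrix},
$$

where $E$ is the completion term. One shows that $E$ and $Z$ are positive semidefinite with trace $\delta$, and bounds their norms by their traces. One then proves $\|Y\|_{\mathrm F}^2\le\delta(1-\delta)$ for the off-diagonal block and adds the three estimates.

Equation (4) needs neither the completion term nor any of these estimates. Its only estimate is that a swap has no eigenvalue above $1$.

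### 2.4 Certifying a junta approximation

By equation (4), an influence of at most $\epsilon^2$ certifies an error of at most $\epsilon$. For example, the influence upper bounds measured in [6] have central values $0.00310$, $0.0424$ and $0.0178$. These give error bounds of approximately $0.0557$, $0.206$ and $0.133$, in place of the reported $0.0579$, $0.236$ and $0.146$. Proposition 2 shows that no smaller bound follows from the influence alone.

## 3 Conclusions

We have proved the junta-approximation theorem of [6], in its optimal form, by writing the squared error and the influence as means of two observables and comparing their eigenvalues. The proof also accounts for the square root in the bound. The squared error is quadratic in the process matrix, so it is linear in the two-copy state and can be compared directly with the influence. The second copy is needed only in the analysis, so the single-qubit sampling protocol of [6] is unchanged.

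## References

[1] I. L. Chuang and M. A. Nielsen. "Prescription for experimental determination of the dynamics of a quantum black box". Journal of Modern Optics **44**, 2455–2467 (1997).

[2] G. Wang. "Property testing of unitary operators". Physical Review A **84**, 052328 (2011).

[3] T. Chen, S. Nadimpalli, and H. Yuen. "Testing and learning quantum juntas nearly optimally". Proceedings of SODA, 1163–1185 (2023).

[4] Z. Bao and P. Yao. "On testing and learning quantum junta channels". IEEE Transactions on Pattern Analysis and Machine Intelligence **47**, 2991–3002 (2025). arXiv:2305.12097.

[5] A. Montanaro and T. J. Osborne. "Quantum boolean functions" (2010). arXiv:0810.2435.

[6] H. Zhan, Z. Bao, Z. Ye, Q. Wang, M. Mi, P. Yao, and L. Zhang. "Experimental efficient influence sampling of quantum processes" (2025). arXiv:2506.07103.

[7] J. Bao, M. Gao, and P. Yao. "Optimal quantum junta testing" (2026). arXiv:2609.37926.

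[8] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. "Quantum fingerprinting". Physical Review Letters **87**, 167902 (2001).

[9] A. K. Ekert, C. M. Alves, D. K. L. Oi, M. Horodecki, P. Horodecki, and L. C. Kwek. "Direct estimations of linear and nonlinear functionals of a quantum state". Physical Review Letters **88**, 217901 (2002).

[10] C. Bădescu, R. O'Donnell, and J. Wright. "Quantum state certification" (2017). arXiv:1708.06002.

[11] E. M. Rains. "Polynomial invariants of quantum codes". IEEE Transactions on Information Theory **46**, 54–59 (2000).

## A Theoretical preliminaries

**Process matrix.** The matrix $\chi=\chi^\Phi$ is a density matrix. Indeed, $\chi=\sum_j c_jc_j^\dagger\ge0$, where $c_j$ lists the Pauli coefficients of the $j$-th Kraus operator of $\Phi$. Orthogonality of the Pauli operators gives $\mathrm{Tr}\,\chi=\mathrm{Tr}\,\Phi(I/2^n)=1$.

Split each label as $\mathbf x=(\mathbf a,\mathbf b)$ with $\mathbf a\in\mathbb Z_4^T$ and $\mathbf b\in\mathbb Z_4^{T^c}$. Then $\chi$ is a state on two registers $A$ and $B$, with basis $|\mathbf a\rangle_A|\mathbf b\rangle_B$. An empty subset gives a one-dimensional register. For an operator $X$ on $AB$, write $X_A=\mathrm{Tr}_BX$.

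**Influence.** With $P=I_A\otimes|\mathbf 0\rangle\langle\mathbf 0|_B$, definition (2) reads

$$
\delta=1-\mathrm{Tr}(\chi P).
\tag{5}
$$

**Reduced subprocess.** Substituting (1) into (3) gives

$$
\Phi_T(\rho)
=\sum_{\mathbf a,\mathbf b,\mathbf a',\mathbf b'}\chi_{(\mathbf a,\mathbf b),(\mathbf a',\mathbf b')}\,
\frac{\mathrm{Tr}(\sigma_{\mathbf b}\sigma_{\mathbf b'})}{2^{|T^c|}}\,\sigma_{\mathbf a}\rho\,\sigma_{\mathbf a'}
=\sum_{\mathbf a,\mathbf a'}(\chi_A)_{\mathbf a\mathbf a'}\,\sigma_{\mathbf a}\rho\,\sigma_{\mathbf a'} .
$$

Tensoring with $\mathcal I_{T^c}$ appends the label $\mathbf 0$. Hence $\Phi_T\otimes\mathcal I_{T^c}$ has process matrix

$$
\tau=\chi_A\otimes|\mathbf 0\rangle\langle\mathbf 0|_B=P(\chi_A\otimes I_B).
\tag{6}
$$

**Swap trick.** On two copies of $AB$, let $F$ exchange the copies and let $F_A$ exchange only the two $A$ registers. Both are Hermitian and square to the identity, so $F\le I$ and $F_A\le I$. For operators $X,Y$ on $AB$,

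$$
\mathrm{Tr}[(X\otimes Y)F]=\mathrm{Tr}(XY),
\qquad
\mathrm{Tr}[(X\otimes Y)F_A]=\mathrm{Tr}(X_AY_A).
\tag{7}
$$

Both sides of the first formula equal $\sum_{\mathbf x,\mathbf y}X_{\mathbf{xy}}Y_{\mathbf{yx}}$. The second is the same formula, applied after tracing out the $B$ registers.

## B Bounding the junta-approximation error via two copies

We now prove equation (4), and with it Theorem 1 of [6].

**Theorem 1.** *For every $n$-qubit process $\Phi$ and every $T\subseteq[n]$, the reduced subprocess (3) satisfies*

$$
D(\Phi,\Phi_T\otimes\mathcal I_{T^c})\le\sqrt{\mathrm{Inf}_{T^c}[\Phi]} .
$$

*In particular, this distance is at most $\sqrt{\mathrm{Inf}_{T^c}[\Phi]}+\frac{\sqrt2}{2}\mathrm{Inf}_{T^c}[\Phi]$.*

*Proof.* Write $\langle O\rangle=\mathrm{Tr}[(\chi\otimes\chi)O]$. Let $P_i$ be $P$ acting on copy $i$, and set $N=2-P_1-P_2$. The eigenvalues of $N$ lie in $\{0,1,2\}$, and $\langle N\rangle=2\delta$ by (5). Equations (6) and (7) give

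$$
\mathrm{Tr}\,\chi^2=\langle F\rangle,\qquad
\mathrm{Tr}\,\tau^2=\mathrm{Tr}\,\chi_A^2=\langle F_A\rangle,\qquad
\mathrm{Tr}(\chi\tau)=\mathrm{Tr}[(\chi P)_A\,\chi_A]=\langle P_iF_A\rangle
$$

for $i=1,2$. Therefore

$$
2D^2=\mathrm{Tr}[(\chi-\tau)^2]
=\big\langle F+F_A-(P_1+P_2)F_A\big\rangle
=\big\langle F+(N-1)F_A\big\rangle .
$$

It remains to check that $F+(N-1)F_A\le N$. The operator $N$ is symmetric in the two copies and acts only on the $B$ registers, so it commutes with both swaps. We may thus check the inequality on each eigenspace $N=k$.

- If $k=0$, both $B$ registers are in the state $|\mathbf 0\rangle$. Then $F=F_A$, and both sides vanish.
- If $k\ge1$, then $F+(k-1)F_A\le1+(k-1)=k$.

Taking the mean in the state $\chi\otimes\chi$ yields $2D^2\le\langle N\rangle=2\delta$. ∎

A single-qubit rotation shows that the bound cannot be improved.

**Proposition 2.** *For every $T\subsetneq[n]$ and every $\delta\in[0,1]$, some process $\Phi$ has $\mathrm{Inf}_{T^c}[\Phi]=\delta$ and $D(\Phi,\Phi_T\otimes\mathcal I_{T^c})=\sqrt\delta$.*

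*Proof.* Let $\Phi$ apply the unitary $\sqrt{1-\delta}\,I-i\sqrt\delta\,\sigma_3$ to one qubit of $T^c$. Its influence on $T^c$ is $\delta$, and $\Phi_T=\mathcal I_T$. The states $\chi$ and $\tau$ are both pure, with $\mathrm{Tr}(\chi\tau)=\chi_{\mathbf{00}}=1-\delta$. Hence $2D^2=2-2(1-\delta)=2\delta$. ∎
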